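# MDPs with Periodic Geometric Discounting Can Have No Computable Deterministic Markov Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the discount factor of a Markov decision process (MDP) changes with time, the agent's successive selves play a game. A subgame perfect equilibrium (SPE) of this game exists by compactness, and Gan et al. (2023) construct one when the discount factor converges to a non-degenerate limit. This paper shows that no such construction extends to periodic discounting. As in their work, we consider exact equilibria in deterministic policies that depend on the time and the current state. For every periodic sequence of rational discount factors with at least two distinct nonzero values, we give a finite MDP with rational data in which every such SPE is uncomputable, and so is the utility it gives the first player. The condition on the sequence is necessary, and we determine exactly which oracles compute an SPE of our MDP. In contrast, an eventually periodic SPE always exists if the discount factor converges to a limit below 1 and switches sides of that limit periodically.

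## 1 Introduction

Since Strotz (1955), an agent whose time preferences change has been modeled as a sequence of selves, each responding optimally to the later ones. Gan et al. (2023) study this model in finite MDPs, where the self at time $t$ discounts geometrically with its own factor $g(t)$. A compactness argument of Lattimore and Hutter (2014) shows that an SPE exists for every $g$, but does not produce one. Gan et al. give a constructive proof under two assumptions: $g$ converges, and its limit is not a *degenerate point*, at which inequivalent policies are simultaneously optimal.

How far can the constructive approach be taken? The simplest case outside its scope is an agent that is more patient on even days than on odd days, say with factors $1/2$ and $1/3$. The whole game is then described by finitely many rational numbers and repeats every two steps. One might expect an SPE that also repeats, perhaps with a longer period.

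We show that there need not even be an SPE that a program can print. In our example, every equilibrium encodes a function that disagrees with every halting computation.

There are two obstacles to such an example. First, discounting shrinks whatever information is stored in the values, so the information must be continually rewritten. Second, the game has no last step at which a computation could be initialized. The set of SPEs is compact and invariant under shifts by the period, so a computation that runs only once, or only rarely, disappears in a limit of SPEs. We overcome both obstacles by making the equilibrium conditions generate a clock with infinitely many levels. Step $k$ of a computation is rewritten every $2^{k+1}$ rounds, and wrong guesses made at low levels are corrected from higher ones.

### 1.1 Contributions

Throughout, SPEs consist of deterministic policies that depend on the time and the current state.

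- We prove a dichotomy for periodic rational discount functions (Theorem 3.1). If $g$ takes at most one nonzero value, every MDP has a periodic SPE. Otherwise, in some rational MDP, all SPEs and all equilibrium utilities of the first player are uncomputable. The values of $g$ may be arbitrarily close to each other.
- The lower bound is exact. The oracles that compute an SPE of this MDP are precisely those that compute a path through every infinite computable binary tree (Corollary 3.2). In this sense, the compactness proof cannot be improved.
- We show that the oscillation has to persist. If $g$ converges to a limit below 1 and switches sides of it periodically, an eventually periodic SPE exists, even when the limit is degenerate (Proposition 5.1). For periodic $g$, periodic equilibria exist once approximation or randomization is allowed (Proposition 5.2).

### 1.2 Related Work

The closest work is that of Gan et al. (2023). Besides their construction, they prove that deciding whether some SPE starts with a given action is EXPTIME-hard, using the hardness of value iteration (Balaji et al. 2019). Hardness of selecting an equilibrium is compatible with the existence of simple equilibria, and their hard instances do have eventually constant ones. Our lower bound concerns all equilibria of a single instance.

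Uncomputability is known when a game has an algorithmic component. For example, a computable strategy in a repeated game may have no computable best response (Nachbar and Zame 1996). Our game has no such component. On the positive side, randomized equilibria exist in broad classes of time-inconsistent MDPs (Jaśkiewicz and Nowak 2021; Bayraktar et al. 2023). Zinkevich et al. (2005) introduced cyclic equilibria of Markov games and found them by value iteration in nearly all of their random examples. Our proof also yields a turn-based game with no exact deterministic cyclic equilibrium (Corollary 3.6).

Backward induction under periodic discounting iterates a piecewise affine contraction. For contracted rotations of the interval, algebraic parameters force a rational rotation number (Laurent and Nogueira 2018). The higher-dimensional contractions built here have rational coefficients and no periodic orbit.

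Several of our tools are borrowed. Forcing computation to recur at every scale goes back to Hooper (1966) and to the nonrecursive tilings of Hanf (1974) and Myers (1974). Comparing words through contracting affine maps appears in Dube (1993). Logic gates in turn-based games are used by Daskalakis et al. (2023). The determinant identity in Appendix B is the one behind Prony's method.

## 2 The Model

We follow Gan et al. (2023). An MDP has a finite state set $S$, finite action sets $A_s$, rewards $R(s,a)$, transition probabilities $P(s,a,s')$, and a starting state $s_{\rm start}$. It is *rational* if all rewards and probabilities are rational. A *discount function* is a map $g:\mathbb N\to[0,1)$. We do not assume that it converges.

A *static policy* assigns an action to each state, and a *dynamic policy* is a sequence $\boldsymbol\pi=(\pi_t)_{t\ge0}$ of static policies. For $\gamma\in[0,1)$, its value functions are the bounded solution of
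$$
V^{\boldsymbol\pi}_{\gamma,t}(s)=Q^{\boldsymbol\pi}_{\gamma,t}(s,\pi_t(s)),\qquad
Q^{\boldsymbol\pi}_{\gamma,t}(s,a)=R(s,a)+\gamma\sum_{s'}P(s,a,s')V^{\boldsymbol\pi}_{\gamma,t+1}(s').
$$
Player $t$ chooses $\pi_t$ and has utility $u_t(\boldsymbol\pi|s)=V^{\boldsymbol\pi}_{g(t),t}(s)$.

**Definition 2.1 (SPE).** A dynamic policy $\boldsymbol\pi$ is an SPE if
$$
V^{\boldsymbol\pi}_{g(t),t}(s)\ \ge\ Q^{\boldsymbol\pi}_{g(t),t}(s,a)\qquad\text{for all } t,\ s,\ a\in A_s. \tag{1}
$$
It is an $\epsilon$-SPE if (1) holds up to an additive $\epsilon$.

An SPE always exists. For each $T$, backward induction from an arbitrary tail satisfies (1) for all $t<T$. Both sides of (1) are continuous in $\boldsymbol\pi$, so any limit point of these policies is an SPE.

### 2.1 Computability

A dynamic policy is *computable* if the map $t\mapsto\pi_t$ is. A sequence *computes* a function if some algorithm evaluates the function with oracle access to the sequence. For a real number, the oracle supplies rational approximations of any requested accuracy.

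Let $\varphi_e$ be the $e$-th partial computable function. We call $f:\mathbb N\to\{0,1\}$ *diagonal* if $f(e)\ne\varphi_e(e)$ whenever $\varphi_e(e)$ is defined. No diagonal function is computable. An oracle computes a diagonal function if and only if it computes a path through every infinite computable binary tree (see Jockusch and Soare 1972).

We write $[\cdot]$ for the indicator of a condition, and $\nu(n)$ for the exponent of $2$ in a nonzero integer $n$.

### 2.2 An Illustrating Example

Let $g$ alternate between $1/2$ and $1/3$. Receiving $-2$ and then $6$ is worth $1$ under the first factor and $0$ under the second. Receiving $3$ and then $-6$ is worth $0$ under the first and $1$ under the second. A single reward function can therefore pay the two kinds of players independently.

Now let an even player choose between two branches whose values differ by a tiny amount, and attach the second reward pair to one branch. This does not affect the choice. For an earlier odd player, however, the value of the choice state now depends substantially on the sign of that tiny amount. This is how our construction recovers information that discounting has almost erased.

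## 3 Non-Existence of a Computable SPE

**Theorem 3.1.** *Let $g$ be a periodic discount function with rational values.*

*(a) If $g$ takes at most one nonzero value, then every MDP has a periodic SPE.*

*(b) Otherwise, there is a rational MDP such that, for every SPE $\boldsymbol\pi$, the number $u_0(\boldsymbol\pi|s_{\rm start})$ computes a diagonal function.*

In a rational MDP, $\boldsymbol\pi$ computes $u_0(\boldsymbol\pi|s_{\rm start})$. Hence no SPE in (b) is computable, and in particular none is eventually periodic.

**Corollary 3.2.** *An oracle computes an SPE of the MDP in Theorem 3.1(b) if and only if it computes a diagonal function.*

*Proof.* One direction is the theorem. For the other, any violation of (1) is a strict inequality, so it can be certified from a finite prefix of $\boldsymbol\pi$. After coding static policies in binary, the SPEs are therefore the paths through a computable binary tree. The tree is infinite because an SPE exists, so every diagonal function computes a path through it. ∎

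### 3.1 Proof of Theorem 3.1

Let $p$ be a period of $g$. For (a), let the players with $g(t)=0$ use a fixed static policy that maximizes the immediate reward. The other players share one discount factor and face an ordinary MDP on $S\times\mathbb Z_p$. An optimal static policy of that MDP completes a periodic SPE.

For (b), we use an intermediate model that writes an infinite word from right to left.

**Definition 3.3 (Threshold system).** A *threshold system* consists of:

- a finite alphabet $\Sigma$;
- affine maps $\Phi_\sigma:\mathbb R^d\to\mathbb R^d$, for $\sigma\in\Sigma$, with nonnegative rational coefficients;
- affine functions $\ell_1,\dots,\ell_J:\mathbb R^d\to\mathbb R$ with rational coefficients, where $J\ge1$;
- a map $F:\{0,1\}^J\to\Sigma$.

Its *weight* is the largest sum of coefficients, including the constant term, in a coordinate of any $\Phi_\sigma$. We require the weight to be below $1$. There is then a unique bounded map $x:\Sigma^{\mathbb N}\to\mathbb R^d$ with $x(\sigma v)=\Phi_\sigma(x(v))$.

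A word $w=w_0w_1\cdots$ is a *trace* if, for every $t$, we have $w_t=F(o)$ for some $o$ such that $o_i=1$ whenever $\ell_i(x(w_{t+1}w_{t+2}\cdots))>0$, and $o_i=0$ whenever this number is negative.

Thus ties may be broken arbitrarily, and differently at different times. Part (b) follows by combining the next two lemmas.

**Lemma 3.4.** *For $g$ as in Theorem 3.1(b), there is $\kappa>0$ with the following property. For every threshold system of weight at most $\kappa$, there is a rational MDP in which every SPE $\boldsymbol\pi$ satisfies $u_0(\boldsymbol\pi|s_{\rm start})=x_1(w)$ for some trace $w$.*

**Lemma 3.5.** *For every $\kappa>0$, there is a threshold system of weight at most $\kappa$ such that $x_1(w)$ computes a diagonal function for every trace $w$.*

Lemma 3.5 is the main step and is proved in Section 4. Lemma 3.4 develops the example in Section 2.2 and is proved in Appendix A. That proof passes through a two-player game (Lemma A.1), which together with Lemma 3.5 also gives the following.

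**Corollary 3.6.** *For every rational $\delta\in(0,1)$, there is a finite two-player turn-based stochastic game, with rational data and common discount factor $\delta$, that has no computable subgame perfect equilibrium in deterministic time-dependent Markov strategies.*

## 4 A Threshold System without Computable Traces

We first describe a convenient way to program threshold systems. We then build a clock, and use it to store and correct the run of a machine.

### 4.1 Probes and Rules

The *view* at time $t$ is the word $w_{t+1}w_{t+2}\cdots$. A *transducer* is a deterministic finite automaton that reads the view from left to right and writes a nonempty binary word for each letter. A *probe* is the difference $c=(c_1,c_2,\dots)$ of the outputs of two transducers, so $c_n\in\{-1,0,1\}$.

Let $n_r(c)$ be the position of the $r$-th nonzero entry of $c$, or $\infty$ if there is none. Put $n_0(c)=0$. We allow two kinds of queries.

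- A *sign query* asks whether $c_{n_r(c)}=1$. It is *valid* if $n_r(c)<\infty$.
- A *position query* asks whether $\sum_j\alpha_jm_j\ge\beta$. Here $\beta$ is an integer, the $\alpha_j$ are nonzero integers, and each $m_j$ has the form $n_r(c)$ for some probe $c$ and some $r\ge1$. The query is *valid* if all $m_j$ are finite. It is also valid, with answer yes, if exactly one of them, say $n_r(c)$, is infinite, its coefficient is positive, and $n_{r-1}(c)<\infty$.

A *rule* is a finite decision tree with queries at its internal nodes and letters at its leaves. A word $w$ *follows* the rule if each $w_t$ is reached by answering queries about the view at $t$, with all valid queries answered correctly. Invalid queries may receive any answer.

**Lemma 4.1.** *For every rule and every $\kappa>0$, there is a threshold system of weight at most $\kappa$ such that every trace $w$ follows the rule, and $x_1(w)$ computes $w$.*

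The proof is in Appendix B. It remains to design a rule such that every word following it computes a diagonal function.

### 4.2 The Clock

Each letter $w_t$ has a component $h_t\in\{+1,-1\}$, which the rule determines first. The *clock probe* at time $t$ is
$$
c_n=\begin{cases}(h_{t+n}-1)/2,& n\text{ odd},\\ (h_{t+n}+h_{t+n/2})/2,& n\text{ even}.\end{cases}
$$
It is the difference of two transducers: for each letter, the first writes the bit $[h=+1]$ and the second writes the two bits $1,[h=-1]$. With $n_r=n_r(c)$, the rule sets
$$
h_t=\begin{cases}c_{n_1},&\text{if } 2n_2=3n_1,\\ -c_{n_1},&\text{otherwise}.\end{cases} \tag{2}
$$
This takes one sign query and two position queries, all valid unless $c$ is identically zero.

**Lemma 4.2.** *Suppose that (2) holds at every time at which the clock probe is nonzero. Then there are sets $\mathbb N=I_0\supset I_1\supset\cdots$, computable from $h$, such that $I_k$ is a residue class modulo $2^k$ and $h_t=(-1)^k$ for $t\in I_k\setminus I_{k+1}$. At such a time, $2^k=n_1/2$ if $2n_2=3n_1$, and $2^k=n_1$ otherwise.*

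*Proof.* Rule (2) has three local consequences.

- If $h_{t+1}=-1$, then $n_1=1$ and $h_t=+1$.
- If $(h_{t+1},h_{t+2},h_{t+3})=(+1,+1,-1)$, then $(n_1,n_2)=(2,3)$ and $h_t=+1$.
- If $(h_{t+1},h_{t+2},h_{t+3})=(+1,+1,+1)$, then $n_1=2$, $n_2>3$, and $h_t=-1$.

Hence $-1$ occurs infinitely often, and consecutive occurrences are at distance $2$ or $4$. They all lie in one class $I_1=\{2t+b:t\in\mathbb N\}$ with $b\in\{0,1\}$, which can be found by locating the first $-1$.

If $t\notin I_1$, then $h_t=h_{t+2}=+1$, so one of the first two cases applies. This proves the formula for $2^k$ when $k=0$.

Now put $h'_t=-h_{2t+b}$. Let $c$ be the probe of $h$ at time $2t+b$, and $c'$ the probe of $h'$ at time $t$. Substitution gives $c_{2n-1}=0$ and $c_{2n}=-c'_n$ for all $n\ge 1$. So $h'$ also satisfies the hypothesis, and the nonzero positions of $c$ are twice those of $c'$. Iterating proves the lemma. ∎

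A time in $I_k\setminus I_{k+1}$ has *level* $k$, and we then write $K=2^k$. By Lemma 4.2, the rule can use $K$ in position queries. At most one time lies in every $I_k$. We fix $t_0$ such that all times $t\ge t_0$ have finite level.

If $t$ has level $k$, then a time $t+n$ has level $\nu(n)$ when $K\nmid n$, and level $k$ when $2K\mid n$. Both $t+K$ and $t+3K$ have level above $k$, and exactly one of them has level $k+1$.

### 4.3 A Machine That Locates Its Mistakes

We use a machine with finite control and finitely many *tallies*, which are integers that start at $0$. In each step, the machine reads one input bit, observes which tallies are equal, changes its control state, and increments some of the tallies. The difference of two tallies is a counter with a zero test, so such machines can carry out any computation (Minsky 1967). One tally is designated as the *address*. The initial state is not halting.

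Steps are numbered from $0$. The *label* of step $j$ lists the bit read, the new control state, the tallies incremented, the value of $j$ modulo $6$, and the tallies before the step modulo $3$. Labels range over a finite set $\Lambda$. The *parity* of a label is the parity of its entry $j \bmod 6$.

A *run* is the sequence of labels of an initial segment of a computation. A finite run that has not halted has exactly two one-step extensions. A run $a_0\cdots a_j$ is *rejected* if it is a prefix of a halted run whose address is $j$.

**Lemma 4.3.** *There is a machine with the following properties.*

1. *A halted run of length $k$ has address less than $k$.*
2. *At most one of the two extensions of a run is rejected.*
3. *An infinite run has no rejected prefix, and it computes a diagonal function.*

*Proof.* The machine works in stages $e=0,1,\dots$. In the first step of stage $e$, it stores the input bit as $f(e)$. All other steps ignore the input. It then checks whether, for some $i\le e$, the computation $\varphi_i(i)$ halts within $e$ steps with output $f(i)$. If not, it starts the next stage.

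Otherwise it takes the least such $i$ and computes the number $j$ of the step at which $f(i)$ was read. This is possible by simulating the loop just described on the stored bits. It then raises the address from $0$ to $j$ and halts.

Property 1 is immediate. A rejected run ends with the first step of some stage $i$, and the bit read there is $\varphi_i(i)$. Since $i$ is determined by the earlier steps, property 2 follows. Along an infinite run no check succeeds, so $f(i)\neq\varphi_i(i)$ whenever the latter is defined. This gives property 3. ∎

### 4.4 Storing a Run

Apart from its clock component $h$, a letter is a *blank*, an *alarm*, or a *record*. A record has entries $\mathrm{cur}\in\Lambda$ and $\mathrm{low}\in\Lambda\cup\{\varnothing\}$, and a flag saying whether it is *stable*. A record at level $k$ is meant to hold step $k$ of a run in $\mathrm{cur}$, and a copy of step $k-1$ in $\mathrm{low}$.

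The alphabet $\Sigma$ contains only records that meet the following *parity condition*: $\mathrm{cur}$ is even exactly when $h=+1$, and $\mathrm{low}$ is either $\varnothing$ or of the opposite parity to $\mathrm{cur}$. For blanks and alarms, both entries are taken to be $\varnothing$. We write $\mathrm{cur}(t)$ and $\mathrm{low}(t)$ for the entries of $w_t$.

The *window* of a time $t$ of level $k$ consists of the times $t+n$ with $1\le n\le4K$ and $K\nmid n$. These all have lower level. The time $t$ is *calm* if every time in its window carries a stable record. A calm time *sees* the run $a_0\cdots a_{k-1}$ if, throughout its window,
$$
\mathrm{cur}(t+n)=a_{\nu(n)},\qquad \mathrm{low}(t+n)=a_{\nu(n)-1},\qquad\text{where }a_{-1}=\varnothing. \tag{3}
$$

**Lemma 4.4.** *There is a rule, beginning with (2), such that in every word following it, each time $t\ge t_0$ of level $k$ satisfies the following.*

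1. *If $t$ is not calm, then $w_t$ is a blank.*
2. *If $t$ is calm, then it sees a run $a_0\cdots a_{k-1}$. If this run has halted, then $w_t$ is an alarm.*
3. *If $t$ is calm and the run has not halted, then $w_t$ is a record with $\mathrm{low}(t)=a_{k-1}$, and $\mathrm{cur}(t)$ is the next label of the run on some input bit $b$. The record is stable exactly when $\mathrm{cur}(t)=\mathrm{cur}(t+2K)$.*
4. *The bit $b$ is the bit of $\mathrm{cur}(t+2K)$, or $0$ if there is none, except that it is flipped when $w_{t+K}$ is an alarm and the run seen at $t+K$ has address $k$.*

*Proof.* We describe four subroutines and then assemble them.

**Scanning.** Given a probe $c$, compare $n_1(c),n_2(c),\dots$ in turn with $K,2K,3K,4K$. When $n_r(c)$ is one of these numbers, ask for the sign there. Otherwise stop. This ends by $r=5$ and uses only valid queries. It determines whether $c_n=0$ for all $n\le 4K$ with $K\nmid n$, and if so it finds $c_K,c_{2K},c_{3K},c_{4K}$.

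Scanning the probe $[w_{t+n}\text{ is not a stable record}]$ decides whether $t$ is calm. If it is, scanning $[w_{t+n}\text{ is an alarm}]$ decides whether $w_{t+K}$ is an alarm.

**Reading labels.** Suppose that $t$ sees $a_0\cdots a_{k-1}$. For $\lambda\in\Lambda$, consider the probe
$$
c^\lambda_n=[\mathrm{low}(t+n)=\lambda]-[n\text{ is even and }\mathrm{cur}(t+n/2)=\lambda].
$$
By (3), it vanishes for $n\le4K$ with $K\nmid n$. Scanning therefore finds its entries at $K$, $3K$ and $4K$.

The times $t+2K$ and $t+4K$ both have level $k$. By the parity condition, $\mathrm{low}(t+4K)$ and $\mathrm{cur}(t+2K)$ cannot be the same label. So $\mathrm{cur}(t+2K)$ is the label $\lambda$ with $c^\lambda_{4K}=-1$, or $\varnothing$ if there is no such label.

Let $k\ge1$ and $m\in\{1,3\}$. Then $c^\lambda_{mK}=[\mathrm{low}(t+mK)=\lambda]-[a_{k-1}=\lambda]$. For one of these $m$, the time $t+mK$ has level $k+1$, and then $\mathrm{low}(t+mK)\ne a_{k-1}$ by parity. So $a_{k-1}$ is the unique $\lambda$ with $c^\lambda_K=-1$ or $c^\lambda_{3K}=-1$.

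**Reading tallies.** Suppose again that $t$ sees $a_0\cdots a_{k-1}$. If $K=1$, all tallies are zero, so let $k\ge1$. Define $Z_0$ to be the empty word and $Z_{j+1}=Z_ja_jZ_j$. Thus $Z_j=(a_{\nu(n)})_{1\le n<2^j}$.

Fix a tally. Let $\tau_j$ be its value before step $j$, and let $\theta_j$ be $0$ if step $j$ increments it and $1$ otherwise. The residue
$$
\rho(a_j)=\theta_j-(j-\tau_j)\in\mathbb Z_3
$$
is a function of the label $a_j$. Put $\rho(\varnothing)=0$ and extend $\rho$ additively to words. Induction gives $\rho(Z_j)=j-\tau_j$, and hence $\rho(Z_ja_j)=\theta_j$.

For $q\in\mathbb Z_3$, let $N^j_q$ count the prefixes of $Z_j$ on which $\rho$ equals $q$, including the empty prefix and $Z_j$ itself. Then
$$
N^0=(1,0,0),\qquad N^{j+1}_q=N^j_q+N^j_{q-\theta_j}. \tag{4}
$$
Up to the order of its entries, (4) sends $(u,u,u+v)$ to $(2u,2u,2u+2v)$ if $\theta_j=0$, and to $(2u+v,2u+v,2u)$ if $\theta_j=1$. Consequently,
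$$
2^{\tau_k}=\max_qN^k_q-\min_qN^k_q. \tag{5}
$$

To obtain these counts, compare the words $X_n=\mathrm{low}(t+2n)$ and $Y_n=\mathrm{cur}(t+n)$, $n\ge1$. By (3), they agree at all $n<K$ other than $K/2$. There are two cases.

- If they differ at $K/2$, their longest common prefix is $Z_{k-1}$.
- If they agree there, then $\mathrm{low}(t+K)=a_{k-1}$. So $Y_K=\mathrm{cur}(t+K)$ is a label with the parity of $k$, whereas $X_K=\mathrm{low}(t+2K)$ is not. Their longest common prefix is then $Z_k$.

The entry $c^{a_{k-1}}_K$ tells the rule which case holds. Call the longest common prefix $Z_j$.

Fix distinct binary codewords of equal length for the elements of $\Lambda\cup\{\varnothing\}$. Let $E$ encode a word by writing, for each symbol, a $0$ followed by its codeword. Let $E_q$ do the same, with one extra $0$ before the codeword whenever $\rho$ equals $q$ on the preceding symbols. All of $E(X)$, $E(Y)$, $E_q(X)$ and $E_q(Y)$ are transducer outputs. For $X$, the leading $0$ is written at each odd position of the view, and the rest at the next even position.

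The extra zeros delay the first disagreement by exactly $N^j_q$ places:
$$
N^j_q=n_1\big(E_q(X)-E_q(Y)\big)-n_1\big(E(X)-E(Y)\big).
$$
If $j=k-1$, apply (4) once, using the known label $a_{k-1}$. After comparing the three counts, (5) expresses $2^{\tau_k}$ as a known integer combination of finite positions. Doing this for every tally, the rule decides by valid queries which tallies are equal.

**Reading an address.** Suppose that $t$ is calm and $w_{t+K}$ is an alarm. It is then the first alarm in the view. Modify any transducer so that it writes $0$ for each letter up to and including the first alarm, and only then starts its usual work. In this way, every probe at time $t+K$ becomes a probe at time $t$, shifted by $K$ places. Valid queries translate into valid queries.

The rule can therefore repeat the clock queries and the preceding subroutines for time $t+K$, and test whether $2^{\text{address}}=K$. This always returns some answer, and the answer is correct if $t+K$ sees a run.

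**The rule.** After (2), the rule tests calmness and writes a blank if the test fails. This gives item 1. Otherwise it runs the subroutines and writes the letter prescribed by items 2–4. The next label of a run is determined by the last label, the equalities between tallies, and the input bit, so the rule has the information it needs. If the answers do not describe a letter of $\Sigma$, it writes a blank.

Whenever $t$ sees a run, labels and tallies are read correctly, so items 2 and 3 hold at $t$. We show by induction on $k$ that every calm time $t\ge t_0$ of level $k$ sees a run. For $k=0$, it sees the empty run.

Let $k\ge1$. Each time in the window of $t$ carries a record, so it is calm, and by induction it satisfies items 2 and 3. The times of level $j$ in the window are spaced $2^{j+1}$ apart and their records are stable. Hence they share one value of $\mathrm{cur}$, which we call $a_j$.

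If $s$ is such a time and $j\ge1$, then $s+2^{j-1}$ is also in the window, so $\mathrm{low}(s)=\mathrm{cur}(s+2^{j-1})=a_{j-1}$. If $j=0$, then $\mathrm{low}(s)=\varnothing$. This proves (3). The run seen at $t+K/2$ has $j$-th label $\mathrm{cur}(t+K/2+2^j)=a_j$ for $j<k-1$, and $\mathrm{cur}(t+K/2)=a_{k-1}$ extends it. So $a_0\cdots a_{k-1}$ is a run, which completes the induction.

Finally, alarms at times $\ge t_0$ are written only when the time is calm, and calm times see runs. Addresses are therefore read correctly, which gives item 4. ∎

### 4.5 Proof of Lemma 3.5

Let $w$ follow the rule of Lemma 4.4. By Lemma 4.1, it suffices to show that $w$ computes a diagonal function.

**Only rejected runs are flipped.** Suppose that the bit is flipped at a time $t\ge t_0$ of level $k$ that sees $a_0\cdots a_{k-1}$. Then $t+K$ sees a halted run with address $k$. For $j\le k$, the $j$-th label of that run is $\mathrm{cur}(t+K+2^j)$. This equals $a_j$ for $j<k$, and $\mathrm{cur}(t+2K)$ for $j=k$. Hence
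$$
a_0\cdots a_{k-1}\,\mathrm{cur}(t+2K)\ \text{ is rejected.} \tag{6}
$$

**Every level settles.** Say that a run $a_0\cdots a_{k-1}$ is *settled from* $T\ge t_0$ if every time $t\ge T$ of level $j<k$ carries a stable record with $\mathrm{cur}(t)=a_j$. The empty run is settled from $t_0$. Suppose that $a_0\cdots a_{k-1}$ is settled from $T$. Then every time $t\ge T$ of level $k$ is calm and sees this run.

The run has not halted. Otherwise, let $j<k$ be its address, and take a time $s\ge T+2^j$ of level $k$. Then $w_s$ is an alarm. The time $s-2^j$ has level $j$ and carries a record, so its bit is flipped by item 4. That record is not stable, a contradiction.

So every time $t\ge T$ of level $k$ carries a record, and $\mathrm{cur}(t)$ gives one of the two extensions of the run. By item 4 and (6),
$$
\mathrm{cur}(t)=\mathrm{cur}(t+2K)\quad\text{unless } a_0\cdots a_{k-1}\,\mathrm{cur}(t+2K)\text{ is rejected}. \tag{7}
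$$
Two consecutive changes of $\mathrm{cur}$ along these times would make both extensions rejected, contrary to Lemma 4.3. Hence $\mathrm{cur}$ is eventually a constant $a_k$ on level $k$, and $a_0\cdots a_k$ is settled from some time. By induction we obtain an infinite run $a_0a_1\cdots$, every prefix of which is settled from some time.

**All levels settle at the same time.** Suppose that $a_0\cdots a_{k-1}$ is settled from $t_0$. Then (7) holds at all times $t\ge t_0$ of level $k$. At all sufficiently late ones, $\mathrm{cur}(t)=a_k$. The run $a_0\cdots a_k$ is a prefix of an infinite run, so it is not rejected. Descending in steps of $2K$, (7) shows that $\mathrm{cur}(t)=a_k$ at every time $t\ge t_0$ of level $k$, and all these records are stable. Thus $a_0\cdots a_k$ is settled from $t_0$ as well.

Given $w$ and the single integer $t_0$, we can now compute $a_k$ for every $k$: find a time $t\ge t_0$ of level $k$ by Lemma 4.2, and read $\mathrm{cur}(t)$. By Lemma 4.3, this infinite run computes a diagonal function. ∎

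## 5 Damped Oscillations and Approximate SPEs

Theorem 3.1(b) applies to $g(t)=\frac12+(-1)^t\eta$ for every rational $\eta\in(0,\frac12)$. If $\eta$ is replaced by a nonnegative sequence tending to zero, simple equilibria return.

**Proposition 5.1.** *Suppose that $g(t)\to\gamma^*<1$, and that there are signs $\chi_0,\dots,\chi_{p-1}\in\{\pm1\}$ with $\chi_{t\bmod p}\,(g(t)-\gamma^*)\ge0$ for all large $t$. Then every MDP has an SPE with $\pi_{t+p}=\pi_t$ for all large $t$.*

With $p=1$, this removes the non-degeneracy assumption of Gan et al. (2023) whenever $g$ approaches a limit below $1$ from one side.

The restriction of Theorem 3.1(b) to exact deterministic equilibria is also necessary.

**Proposition 5.2.** *If $g$ is periodic, then every MDP has a periodic deterministic $\epsilon$-SPE for each $\epsilon>0$. It also has a periodic exact SPE if static policies may randomize.*

Both propositions follow by standard methods and are proved in Appendix C.

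## 6 Conclusion

Alternating between two rational discount factors in $(0,1)$ is enough to make every deterministic Markov SPE of some finite rational MDP uncomputable. The constructive existence theorem of Gan et al. (2023) extends to degenerate limits that are approached with a periodic sign pattern, but it does not extend to periodic discount functions.

Our MDP uses random transitions to add values, and the proof uses the fact that a state's value at a given time does not depend on the history. We leave open whether the same phenomenon occurs with deterministic transitions, or when history-dependent policies are admitted.

## References

- N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi. On the complexity of value iteration. *ICALP*, 2019.
- E. Bayraktar, Y.-J. Huang, Z. Wang, and Z. Zhou. Relaxed equilibria for time-inconsistent Markov decision processes. arXiv:2307.04227, 2023.
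- C. Daskalakis, N. Golowich, and K. Zhang. The complexity of Markov equilibrium in stochastic games. *COLT*, 2023.
- S. Dube. Undecidable problems in fractal geometry. *Complex Systems*, 7, 1993.
- J. Gan, A. Hennes, R. Majumdar, D. Mandal, and G. Radanovic. Markov decision processes with time-varying geometric discounting. *AAAI*, 2023. arXiv:2307.10491.
- W. Hanf. Nonrecursive tilings of the plane I. *Journal of Symbolic Logic*, 39, 1974.
- P. K. Hooper. The undecidability of the Turing machine immortality problem. *Journal of Symbolic Logic*, 31, 1966.
- A. Jaśkiewicz and A. S. Nowak. Markov decision processes with quasi-hyperbolic discounting. *Finance and Stochastics*, 25, 2021.
- C. G. Jockusch and R. I. Soare. $\Pi^0_1$ classes and degrees of theories. *Transactions of the AMS*, 173, 1972.
- T. Lattimore and M. Hutter. General time consistent discounting. *Theoretical Computer Science*, 519, 2014.
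- M. Laurent and A. Nogueira. Rotation number of contracted rotations. *Journal of Modern Dynamics*, 12, 2018. arXiv:1704.05130.
- B. L. Miller and A. F. Veinott. Discrete dynamic programming with a small interest rate. *Annals of Mathematical Statistics*, 40, 1969.
- M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- D. Myers. Nonrecursive tilings of the plane II. *Journal of Symbolic Logic*, 39, 1974.
- J. H. Nachbar and W. R. Zame. Non-computable strategies and discounted repeated games. *Economic Theory*, 8, 1996.
- R. H. Strotz. Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies*, 23, 1955.
- M. Zinkevich, A. Greenwald, and M. L. Littman. Cyclic equilibria in Markov games. *NIPS*, 2005.

## Appendix A: From Threshold Systems to MDPs

In a *turn-based game*, each of finitely many states is owned by player 1 or player 2. Each action has a transition distribution and a pair of rewards, and player $i$ discounts by $\delta_i$. An *equilibrium* selects, for every time and state, an action that maximizes the owner's Q-value. We write $W^i_t(y)$ for the resulting value of state $y$ to player $i$ at time $t$.

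**Lemma A.1.** *Let $\delta_1,\delta_2\in(0,1)$ be rational, $B=1/(1-\max_i\delta_i)$, and $\kappa=\delta_1^5/(10B)$. For every threshold system of weight at most $\kappa$, there is a turn-based game with rational data and a state $U_1$ such that every equilibrium satisfies $W^1_0(U_1)=x_1(w)$ for some trace $w$.*

*Proof.* All rewards will lie in $[-1,1]$, so all values lie in $[-B,B]$. Unassigned probability goes to an absorbing sink with zero rewards. Let $\eta=4^{-J-1}/B$. There are three kinds of decision states.

*Registers.* The states $U_1,\dots,U_d$ belong to player 1 and have action set $\Sigma$. Write $\Phi_\sigma(x)=M_\sigma x+b_\sigma$. At $U_i$, action $\sigma$ gives rewards $(b_\sigma(i),0)$ and moves to the gate $G_\sigma$, defined below, with probability $1/2$. For each $j$, with probability $M_\sigma(i,j)/\delta_1^5$, it enters a reward-free path that reaches $U_j$ five steps after leaving $U_i$. These latter probabilities sum to less than $1/2$.

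*Tests.* Scale $\ell_i(x)=\alpha_0+\sum_j\alpha_jx_j$ by a positive rational so that $\sum_{j\ge0}|\alpha_j|\le\eta$. The state $D_i$ belongs to player 1. Action 1 gives rewards $(\delta_1\alpha_0,1)$ and moves to $U_j$ with probability $\max(\alpha_j,0)$. Action 0 gives rewards $(0,0)$ and moves to $U_j$ with probability $\max(-\alpha_j,0)$.

*Gates.* A gate has an owner $i$, at most $2^J$ input states, an integer threshold $\theta$, and outputs $(e_{\rm on},e_{\rm off})$. Action *on* moves to each input with probability $\eta$, pays the owner $-\delta_i\eta(\theta-\frac12)$, and pays the other player $e_{\rm on}$. Action *off* moves to the sink, pays the owner $0$, and pays the other player $e_{\rm off}$. We use the following gates.

| Gate | Owner | Inputs | $\theta$ | Outputs |
|---|---|---|---|---|
| $L_{i,b}$ for $i\le J$, $b\in\{0,1\}$ | 2 | $D_i$ | $1$ | $(b,1-b)$ |
| $C_o$ for $o\in\{0,1\}^J$ | 1 | $L_{i,o_i}$ for all $i$ | $J$ | $(1,0)$ |
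| $G_\sigma$ for $\sigma\in\Sigma$ | 2 | all $C_o$ with $F(o)\ne\sigma$ | $1$ | $(-1,0)$ |

A test or gate avoids the sink with probability at most $2^J\eta$. Its value to the non-owner is therefore within $\zeta=2^J\eta B=2^{-J-2}$ of that player's immediate reward. Suppose that, one step after a gate is visited, each input has a value to the gate's owner within $\zeta$ of a bit. The errors sum to at most $1/4$, so the owner plays *on* exactly when the bits sum to at least $\theta$.

Fix an equilibrium. Let $y_t=(W^1_{5t}(U_i))_{i\le d}$, let $o^t_i$ be the action at $D_i$ at time $5t+4$, and let $w_t=F(o^t)$. At that time, player 1's gain from action 1 over action 0 at $D_i$ is $\delta_1\ell_i(y_{t+1})$. So $o^t_i$ agrees with the sign of $\ell_i(y_{t+1})$ whenever this number is nonzero. Working backward through the gates gives:

- $W^1_{5t+3}(L_{i,b})$ is within $\zeta$ of $[o^t_i=b]$;
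- $W^2_{5t+2}(C_o)$ is within $\zeta$ of $[o=o^t]$;
- $W^1_{5t+1}(G_\sigma)$ is exactly $0$ if $\sigma=w_t$, and at most $-1/2$ otherwise.

At time $5t$, action $\sigma$ at $U_i$ is worth
$$
\Phi_\sigma(y_{t+1})_i+\tfrac{\delta_1}{2}W^1_{5t+1}(G_\sigma)
$$
to player 1. The first term has absolute value at most $\kappa B\le\delta_1/10$. The second is $0$ for $\sigma=w_t$ and at most $-\delta_1/4$ otherwise. Hence $w_t$ is chosen at every register, and $y_t=\Phi_{w_t}(y_{t+1})$.

Since $(y_t)$ is bounded and the maps $\Phi_\sigma$ are contractions, $y_t=x(w_tw_{t+1}\cdots)$ for all $t$. So $w$ is a trace, and $W^1_0(U_1)=x_1(w)$. ∎

*Proof of Lemma 3.4.* Let $p\ge2$ be a period of $g$. Choose $t_1,t_2<p$ such that $\gamma_1=g(t_1)$ and $\gamma_2=g(t_2)$ are distinct and nonzero. Put $L=2p$, and take $\kappa$ and the game from Lemma A.1 with $\delta_i=\gamma_i^L$.

We expand each step of the game into $L$ steps of an MDP. A game state $y$ owned by player $i$ becomes a path $(y,0),\dots,(y,t_i)$. At $(y,t_i)$, each action $a$ of $y$ leads to its own path $(y,a,t_i+1),\dots,(y,a,L-1)$. From the end of that path, the MDP moves to $(y',0)$ with the game's transition probability for $(y,a,y')$. There are no other choices, and $s_{\rm start}=(U_1,0)$.

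Rewards are zero except at $(y,a,L-2)$ and $(y,a,L-1)$, which exist because $t_i+1\le p\le L-2$. There they are the numbers $r,r'$ that solve
$$
\gamma_j^{L-2}r+\gamma_j^{L-1}r'=R_j(y,a),\qquad j=1,2,
$$
where $R_j$ is player $j$'s reward in the game. The system is nonsingular because $\gamma_1$ and $\gamma_2$ are distinct and nonzero, and its solution is rational.

Given an SPE $\boldsymbol\pi$, let the owner $i$ of $y$ play the action $\pi_{Lt+t_i}((y,t_i))$ at game time $t$. Then $V^{\boldsymbol\pi}_{\gamma_j,Lt}((y,0))=W^j_t(y)$ for $j=1,2$. Moreover, $Q^{\boldsymbol\pi}_{\gamma_i,Lt+t_i}((y,t_i),a)$ is $\gamma_i^{-t_i}$ times the owner's Q-value in the game. Since $g(Lt+t_i)=\gamma_i$, condition (1) makes these choices an equilibrium of the game.

It remains to identify player 0's utility. If $g(0)\ne0$, choose $t_1=0$ above. Then $u_0(\boldsymbol\pi|s_{\rm start})=W^1_0(U_1)=x_1(w)$, as required. ∎

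**The case $g(0)=0$.** The last step of this proof needs $g(0)\neq0$, and the statements about player 0's utility must be narrowed accordingly. If $g(0)=0$, then $u_0$ is an immediate reward and hence rational. In that case, in the abstract, Section 1.1, Theorem 3.1(b) and Lemma 3.4, "the first player" must be read as the first player $t^*$ with $g(t^*)\neq0$, and $u_0$ as $u_{t^*}$. To prove this version, apply the construction to the periodic function $t\mapsto g(t+t^*)$. The tail $(\pi_{t+t^*})_{t\ge0}$ of any SPE for $g$ is an SPE for that function, so $u_{t^*}(\boldsymbol\pi|s_{\rm start})=x_1(w)$ for a trace $w$. All statements about the SPEs themselves, including Corollary 3.2, are unaffected.

## Appendix B: From Rules to Threshold Systems

*Proof of Lemma 4.1.* Let $z\in(0,1/4]$ be a small rational number. For a transducer, one of its states $q$, and an integer $\mu\ge1$, define
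$$
y_{q,\mu}(v)=\sum_{n\ge1}b_nz^{\mu n},
$$
where $b_1b_2\cdots$ is the output on $v$ when started in $q$. If reading $\sigma$ in state $q$ writes $b_1\cdots b_l$ and leads to $q'$, then
$$
y_{q,\mu}(\sigma v)=\sum_{n\le l}b_nz^{\mu n}+z^{\mu l}\,y_{q',\mu}(v). \tag{8}
$$
Since $l\ge1$, the coefficients in (8) are nonnegative and sum to at most $3z$.

Take finitely many transducers and values of $\mu$, and let $x$ list all monomials of degrees $1,\dots,D$ in the corresponding functions $y_{q,\mu}$. Multiplying instances of (8) gives $x(\sigma v)=\Phi_\sigma(x(v))$ for affine maps of weight at most $3z$. Any rational polynomial of degree at most $D$ in the $y_{q,\mu}$ is an affine function of $x$. It therefore suffices to answer each valid query by the sign of such a polynomial, evaluated at a point where it is nonzero.

Consider a probe $c$ with nonzero positions $n_1<n_2<\cdots$ and entries $\varepsilon_j=c_{n_j}$. The power sum $\psi_\mu=\sum_j\varepsilon_jz^{\mu n_j}$ is a difference of two functions $y_{q,\mu}$. For $s\ge1$, let
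$$
H^s_r=\det(\psi_{s+i+j})_{0\le i,j<r},\qquad H^s_0=1.
$$
The Cauchy–Binet and Vandermonde formulas, applied to finite truncations and then in the limit, give
$$
H^s_r=\sum_{j_1<\dots<j_r}\ \prod_{i=1}^r\varepsilon_{j_i}z^{sn_{j_i}}\prod_{i<l}\big(z^{n_{j_i}}-z^{n_{j_l}}\big)^2. \tag{9}
$$
If $n_r=\infty$, the sum is empty and $H^s_r=0$.

Otherwise, put $e_i=s+2(r-i)\ge1$. The absolute value of each term in (9) lies between $(1-z)^{r^2}$ and $1$ times $z^{\sum_ie_in_{j_i}}$. The vectors $(n_{j_i}-n_i)_{i\le r}$ are distinct and nonnegative, and only the term with $j_i=i$ for all $i$ gives the zero vector. The other terms therefore contribute at most $((1-z)^{-r}-1)\,z^{\sum_ie_in_i}$ in total. Thus
$$
H^s_r=(1+O(z))\prod_{i=1}^r\varepsilon_iz^{e_in_i},
$$
with a constant that depends only on $r$.

For small $z$ and $n_{r-1}<\infty$, it follows that $H^3_{r-1}\ne0$ and
$$
\xi:=\frac{H^1_r}{H^3_{r-1}}=\begin{cases}(1+O(z))\,\varepsilon_rz^{n_r},&n_r<\infty,\\0,&n_r=\infty.\end{cases} \tag{10}
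$$

A valid sign query is now answered by the sign of $H^1_rH^3_{r-1}$. For a valid position query $\sum_j\alpha_jm_j\ge\beta$, let $\xi_j$ be the ratio (10) belonging to $m_j$, and consider
$$
z^{2\beta-1}-\prod_j\xi_j^{2\alpha_j}.
$$
If the answer is yes, the product is at most $(1+O(z))z^{2\beta}$. If it is no, the product is at least $(1-O(z))z^{2\beta-2}$. For small $z$, the expression is positive in the first case and negative in the second. By validity, its denominators are even powers of nonzero determinants. Clearing them gives a polynomial with the same sign.

The rule has finitely many queries, and the estimates are uniform in the view. So one rational $z\le\kappa/3$ works for all of them. Let the $\ell_i$ be the resulting polynomials, and let $F$ follow the decision tree. Every trace then follows the rule.

Finally, include a transducer that writes a fixed-length binary code of each letter, and let $x_1$ be its function $y_{q,1}$ for the initial state $q$. Since $\sum_{j>n}z^j\le z^n/3$, the output bits can be recovered one at a time from approximations of $x_1(w)$. Hence $x_1(w)$ computes $w$. ∎

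## Appendix C: Damped Oscillations and Approximate SPEs

*Proof of Proposition 5.1.* We optimize Taylor coefficients lexicographically, in the manner of Miller and Veinott (1969). Work on $S\times\mathbb Z_p$, where the second coordinate advances by one in each step. For $y=(s,i)$, write $\chi_y=\chi_i$, and let $Pv(y,a)$ be the expectation of $v$ at the next state.

Start with the full action sets $A^0_y$. For $j=0,1,\dots$, put $r_0=R$ and $r_j=Pv_{j-1}$ for $j\ge1$, and let $v_j$ solve
$$
\chi_y^j\,v_j(y)=\max_{a\in A^j_y}\chi_y^j\,q_j(y,a),\qquad q_j=r_j+\gamma^*Pv_j .
$$
The solution exists and is unique by contraction. Let $A^{j+1}_y$ be the set of maximizers. These finite nonempty sets are nested, so some static policy $\pi$ has $\pi(y)\in A^j_y$ for all $j$ and $y$.

The value $V^\pi_\gamma$ of this policy is analytic at $\gamma^*$. Comparing coefficients in its Bellman equation shows that its Taylor coefficients in $\delta=\gamma-\gamma^*$ are the $v_j$. Those of $Q^\pi_\gamma$ are then the $q_j$.

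If an action $a$ lies in every $A^j_y$, then $V^\pi_\gamma(y)=Q^\pi_\gamma(y,a)$ near $\gamma^*$. If $a\in A^j_y\setminus A^{j+1}_y$, then
$$
V^\pi_\gamma(y)-Q^\pi_\gamma(y,a)=C(\chi_y\delta)^j+O(\delta^{j+1})\quad\text{for some }C>0.
$$
In both cases, the difference is nonnegative when $\chi_y\delta\ge0$ and $\delta$ is small. Hence $\pi_t(s)=\pi(s,t\bmod p)$ satisfies (1) for all large $t$. Backward induction supplies the earlier policies. ∎

*Proof of Proposition 5.2.* Let $p$ be a period of $g$, let $\gamma=\max_tg(t)$, and let $M$ bound the absolute rewards. Choose $H\ge1$ with $4M\gamma^H/(1-\gamma)\le\epsilon$, and take an SPE $\boldsymbol\pi$. By the pigeonhole principle, there are multiples $T<T'$ of $p$ with $\pi_{T+i}=\pi_{T'+i}$ for all $i<H$.

Let $\boldsymbol\pi'$ repeat $\pi_T,\dots,\pi_{T'-1}$ forever. Then $\pi'_t=\pi_{T+t}$ for all $t<T'-T+H$. So the Q-values of each player $t<T'-T$ under $\boldsymbol\pi'$ are within $2M\gamma^H/(1-\gamma)\le\epsilon/2$ of those of player $T+t$ under $\boldsymbol\pi$. Hence (1) holds up to $\epsilon$ for these players, and by periodicity for all players.

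For the second claim, consider $p$-tuples of randomized static policies, repeated periodically. Map each tuple to the set of tuples that are supported, at every residue and state, on the actions maximizing the corresponding Q-value. Q-values are continuous in the tuple, so this map has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point, which is a periodic randomized SPE. ∎
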